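# A sharp order barrier for Taylor-type sampling of the invariant measure of Brownian dynamics in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-step integrators for Brownian dynamics on the torus whose increment is computed from arbitrary random variables and from the force and its first $k$ derivatives at the current point. The weak Taylor expansion is required to have polynomial coefficients and to hold uniformly in the dimension. We prove that, in every sufficiently large dimension, such an integrator has order at most $2k+1$ for the invariant measure. For every $k$ we construct one that attains this order in all dimensions. In this class, order $r$ therefore needs exactly $\lfloor r/2\rfloor$ derivatives, against $2r-2$ for the drift-modified Euler methods of Abdulle, Vilmart and Zygalakis. If non-interacting subsystems must be advanced independently, the exact number is $r-1$. For $k=1$ we obtain a third order sampler that costs one force evaluation and two Hessian-vector products per step. Under an explicit smallness condition on the force and uniform smoothness bounds, the error constants of the new schemes are independent of the dimension.

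*Keywords:* Brownian dynamics, invariant measure, order barrier, modified equations, cumulants, high dimension.

*AMS subject classification:* 65C30, 60H35, 37M25.

## 1 Introduction

Let $V$ be a smooth potential on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and let $W$ be a standard Wiener process. The Brownian dynamics

$$dX(t)=f(X(t))\,dt+\sqrt2\,dW(t),\qquad f=-\nabla V, \tag{1}$$

has the generator $\mathcal L=f\cdot\nabla+\Delta$. It is ergodic, and its invariant measure $\mu$ has density $\rho\propto e^{-V}$. Write $J^kf=(\partial^\beta V)_{1\le|\beta|\le k+1}$ for the data consisting of the force and its first $k$ derivatives. An *integrator with $k$ derivatives* is a recursion

$$X_{n+1}=X_n+\Psi_d\big(J^kf(X_n),h,\omega_n\big), \tag{2}$$

given for every dimension $d$. Here $h$ is the stepsize, $\Psi_d$ is measurable with values in $\mathbb R^d$, and the $\omega_n$ are independent copies of an arbitrary random variable. If $\mu^h$ is an invariant probability measure of (2), its error on a test function $\phi$ is

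$$e(\phi,h)=\mu^h(\phi)-\mu(\phi).$$

The integrator has *order $r$ for the invariant measure* if $e(\phi,h)=\mathcal O(h^r)$ for all smooth $V$ and $\phi$.

Expansions and estimates of this error go back to [20, 17, 9]. Abdulle, Vilmart and Zygalakis [1] showed that every order $r$ can be reached by applying a method of weak order one to a modified drift $f+hf_1+\dots+h^{r-1}f_{r-1}$. The structure of the corrections was later described by exotic B-series [14, 4]. For the Euler–Maruyama method this construction gives an integrator (2) with $k=2r-2$, and the cost of these derivatives is the drawback pointed out in [1].

The known remedies leave the class (2). Runge–Kutta methods evaluate the force at several points [1, 14], and the second order methods of [15, 21] use correlated noise or a postprocessor. We ask how many derivatives are needed within the class.

We answer this question for integrators whose weak Taylor expansion has polynomial coefficients and does not deteriorate as the number of particles grows (Assumption 2.1). No form is imposed on the noise, no symmetry is assumed, and the coefficients may depend on $d$. The following values are sharp for integrators that have the stated order in every dimension.

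| Integrators (2) satisfying Assumption 2.1 | Highest order with $k$ derivatives | Derivatives needed for order $r$ |
|---|---|---|
| Euler–Maruyama with modified drift [1, 4] | $\lfloor k/2\rfloor+1$ | $2r-2$ |
| Non-interacting subsystems advanced independently | $k+1$ | $r-1$ |
| All | $2k+1$ | $\lfloor r/2\rfloor$ |

The last two rows are our main results. Theorem 3.2 proves the barriers and Theorem 3.7 attains them. For instance, let the $\tau_n$ be exponential with mean $h$ and let $\xi_n\sim\mathcal N(0,I)$, all independent. Then

$$X_{n+1}=X_n+\tau_nf(X_n)+\sqrt{2\tau_n}\Big(I+\frac h2f'(X_n)-\frac{h^2}8f'(X_n)^2\Big)\xi_n \tag{3}$$

has order three for every potential. A drift-modified Euler method needs four derivatives of $f$ for the same order. We know of no earlier third order method of the form (2) that uses only the gradient and the Hessian, and of no earlier barrier for this class.

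Several ingredients of the construction are known.

- The cumulants we prescribe are suggested by Tweedie's formula [11]. Without the random time and with $k=1$, they are those of the Gaussian denoising chain used for generative modelling in [22].
- We realize these cumulants by a multivariate Cornish–Fisher expansion [7], a device used for pathwise SDE approximation by Davie [8].
- Exponential time steps appear in [12]. Centring a local error by randomization is the principle behind the randomized midpoint method and its relatives [19, 3, 5].

Dimension-free bias bounds for local observables have been obtained for low order schemes, see for example [10, 6].

The barrier rests on a positivity argument. On many non-interacting copies of a small system, high order forces the empirical average over the copies to be almost deterministic after one step. This yields conditions beyond the usual order conditions, and an inclusion–exclusion identity shows that they contradict Jensen's inequality.

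Section 2 fixes the assumptions and recalls the order conditions. Section 3 contains the barriers and the optimal integrators, and Section 4 carries the construction over to $\mathbb R^d$. Section 5 discusses (3) and the first row of the table. Two short proofs are left to the Appendix.

## 2 Preliminaries

### 2.1 Setting

Lebesgue measure on $\mathbb T^d$ is normalized to mass one. For $\phi=\sum_{\ell\in\mathbb Z^d}\hat\phi(\ell)e^{\mathrm i\ell\cdot x}$ and integers $s\ge0$, set

$$\|\phi\|_s=\sum_\ell(1+|\ell|_1)^s|\hat\phi(\ell)|,\qquad M_s(V)=\max_i\|\partial_iV\|_s .$$

These norms do not change when unused variables are added. They dominate the supremum norm and satisfy

$$\|\phi\psi\|_s\le\|\phi\|_s\|\psi\|_s,\qquad \sum_{i_1,\dots,i_q}\|\partial_{i_1}\cdots\partial_{i_q}\phi\|_s\le\|\phi\|_{s+q}. \tag{4}$$

A family of potentials, on tori of any dimensions, is called *bounded* if each $M_s$ is bounded on it. For a fixed smooth periodic $v$, examples are the chains $\sum_iv(x_{i+1}-x_i)$ and the mean-field potentials $d^{-1}\sum_{i,j}v(x_i-x_j)$.

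Let $U=\Psi_d(J^kf(x),h,\omega)$ denote the increment from the point $x$.

**Assumption 2.1.** *For every $d$, every $n\ge1$ and every multi-index $\alpha\ne0$ there is a polynomial $a_{n,\alpha}$, whose degree is bounded in terms of $n$ only, such that the following hold.*

1. *$a_{n,\alpha}=0$ for $|\alpha|>2n$, and the operators*
$$A_{n-1}=\sum_\alpha\frac{a_{n,\alpha}(J^kf)}{\alpha!}\,\partial^\alpha$$
*satisfy the consistency condition $A_0=\mathcal L$.*

2. *For every bounded family and all $m\ge0$, $q\ge1$, there is a constant $C$ such that*
$$\Big|\mathbb E\,U^\alpha-\sum_{n=1}^mh^na_{n,\alpha}(J^kf(x))\Big|\le Ch^{m+1}$$
*for all $V$ in the family, all $x$, all $|\alpha|=q$ and all $0<h\le1$.*

This is a dimension-uniform version of [1, Assumption 2.2]. The polynomial form is automatic for smooth coefficients that respect a change of the unit of length. Such an $a_{n,\alpha}$ is homogeneous of weight $2n-|\alpha|$ when $\partial^\beta V$ has weight $|\beta|$, so it equals a Taylor polynomial at the origin. Lemma 3.4 verifies the assumption for a class containing the modified Euler methods with exotic B-series drifts.

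The next property is the stochastic counterpart of the decoupling property of [13].

**Definition 2.2.** An integrator is *decoupling* if the following holds whenever $V(x)=u(x_S)+v(x_{S^c})$ for a set $S$ of coordinates. The increments $U_S$ and $U_{S^c}$ from $x$ are independent, and their laws depend on $x$ only through $x_S$ and $x_{S^c}$, respectively.

### 2.2 Order conditions

On a bounded family, Assumption 2.1 implies that the values $a_{n,\alpha}(J^kf(x))$ are bounded for each $n$, and that

$$\mathbb E|U_i|^{2q}\le Ch^q. \tag{5}$$

Expand $\phi(x+U)$ to degree $2m+1$, and bound the remainder by (4), (5) and Hölder's inequality. This gives

$$\Big|\mathbb E\phi(x+U)-\phi(x)-\sum_{n=0}^{m-1}h^{n+1}A_n\phi(x)\Big|\le Ch^{m+1}\|\phi\|_{2m+2}, \tag{6}$$

with $C$ uniform over the family. The order conditions of [1] are

$$\mu(A_n\phi)=0\quad\text{for all smooth }\phi\text{ and }0\le n<r. \tag{7}$$

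If they hold for a member of the family and $X_0\sim\mu$, then (6) yields

$$|\mathbb E\phi(X_1)-\mu(\phi)|\le Ch^{r+1}\|\phi\|_{2r+2}. \tag{8}$$

The following lemma is essentially [1, Theorem 3.2]. We prove it through the Poisson equation, in the manner of [17], because we shall need to follow the constants.

**Lemma 2.3.** *Fix $V$, and suppose that Assumption 2.1 and (7) hold. For any choice of invariant probability measures $\mu^h$ and all smooth $\phi,\psi$,*

$$e(\phi,h)=\mathcal O(h^r),\qquad e(\mathcal L\psi,h)=-h^r\mu(A_r\psi)+\mathcal O(h^{r+1}).$$

*Proof.* Let $\psi$ be a smooth solution of $\mathcal L\psi=\phi-\mu(\phi)$. Apply (6) to $\psi$ with $m=r$, integrate against $\mu^h$, and use (7). We obtain

$$\Big|e(\phi,h)+\sum_{n=1}^{r-1}h^ne(A_n\psi,h)\Big|\le Ch^r\|\psi\|_{2r+2}. \tag{9}$$

Thus, if the error is $\mathcal O(h^q)$ for all test functions and $q<r$, it is $\mathcal O(h^{q+1})$ for all test functions. Starting from $q=0$ proves the first claim.

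With $m=r+1$, the same integration gives $\sum_{n=0}^rh^n\mu^h(A_n\psi)=\mathcal O(h^{r+1})$. By the first claim we may replace $\mu^h$ by $\mu$ in the terms with $n\ge1$. This proves the second claim. $\square$

In particular, the conditions (7) are also necessary for order $r$. The next estimate is proved in the Appendix.

**Lemma 2.4.** *Consider a bounded family with $\sup M_0(V)<1$. For every $s$, the solution of $\mathcal L\psi=\phi-\mu(\phi)$ with $\hat\psi(0)=0$ satisfies $\|\psi\|_s\le C\|\phi\|_s$, uniformly over the family.*

## 3 Main results: the highest order attainable with $k$ derivatives

### 3.1 Order barriers

For a set $S$ of coordinates let $w_S(x)=\prod_{i\in S}\cos x_i$, with $w_\emptyset=1$. A *cluster potential* is a function

$$V=\varepsilon\sum_{b=1}^Nw_{S_b},\qquad|\varepsilon|\le\tfrac12,$$

where the $S_b$ are disjoint nonempty sets of at most $k+2$ coordinates. Since $M_s(V)\le(k+3)^s/2$, cluster potentials form a bounded family. This family is closed under permutations of the coordinates.

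We first linearize the integrator at $V=0$. By (6), for $\theta\in\mathbb Z^d$ the expectation $\mathbb Ee^{\mathrm i\theta\cdot U}$ has the asymptotic expansion $\chi(J^kf(x),\theta)$, where

$$\chi(J,\theta)=1+\sum_{n\ge1}h^n\sum_\alpha a_{n,\alpha}(J)\frac{(\mathrm i\theta)^\alpha}{\alpha!}.$$

Write the part of this formal series that has degree at most one in $J$ as

$$\chi_0(\theta)+\sum_{1\le|\beta|\le k+1}J_\beta\,\chi_\beta(\theta).$$

Let $V=\varepsilon V_1$, where $V_1$ has mean zero, let $X_0\sim\mu$, and let $\ell\in\mathbb Z^d\setminus\{0\}$. The expansion in $h$ of

$$\mathbb E\Big[\big(e^{\mathrm i\ell\cdot X_1}-\mu(e^{\mathrm i\ell\cdot x})\big)\,e^{\mathrm i(\theta-\ell)\cdot U}\Big] \tag{10}$$

is

$$\int e^{\mathrm i\ell\cdot x}\chi(J^kf,\theta)\,d\mu-\mu(e^{\mathrm i\ell\cdot x})\int\chi(J^kf,\theta-\ell)\,d\mu .$$

We have $\rho=1-\varepsilon V_1+\mathcal O(\varepsilon^2)$ and $\int e^{\mathrm i\ell\cdot x}\partial^\beta V_1\,dx=(-\mathrm i\ell)^\beta\hat V_1(-\ell)$. Hence the coefficientwise derivative of this series at $\varepsilon=0$ is $\hat V_1(-\ell)\Lambda(\ell,\theta)$, where

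$$\Lambda(\ell,\theta)=\chi_0(\theta-\ell)-\chi_0(\theta)+\sum_{1\le|\beta|\le k+1}(-\mathrm i\ell)^\beta\chi_\beta(\theta). \tag{11}$$

This formula also gives $\Lambda(0,\theta)=0$. The number of derivatives enters only through the following fact: for fixed $\theta$, the difference $\Lambda(\ell,\theta)-\chi_0(\theta-\ell)$ is a polynomial in $\ell$ of degree at most $k+1$.

**Lemma 3.1.** *Suppose that Assumption 2.1 holds, and let $d\ge k+2$ and $B=\{1,\dots,k+2\}$. For each nonempty $S\subset B$, choose cluster potentials $\varepsilon\sum_{b=1}^Nw_{S_b}$ with $S_1=S$ and $S_2,\dots,S_N$ disjoint from $B$. Let $c_S(\varepsilon)$ be the coefficient of $h^{k+2}$ in*

$$F_S(\varepsilon,h)=\mathbb E\big[(w_S(X_1)-\mu(w_S))\,w_{B\setminus S}(U)\big],\qquad X_0\sim\mu.$$

*Let $g$ be the coefficient of $h^{k+2}$ in $\mathbb E\prod_{i\in B}(1-\cos U_i)$ for $V=0$. Then*

$$g=\sum_{\emptyset\ne S\subset B}(-1)^{|B\setminus S|}\,2^{|S|}\,c_S'(0). \tag{12}$$

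*Proof.* Let $\theta$ range over the vectors with entries $\pm1$ on $B$ and $0$ elsewhere. Let $\theta_S$ agree with $\theta$ on $S$ and vanish elsewhere. Then $F_S$ is the average over $\theta$ of (10) with $\ell=\theta_S$. For $V_1=\sum_bw_{S_b}$ we have $\hat V_1(-\theta_S)=2^{-|S|}$. So $2^{|S|}c_S'(0)$ is the coefficient of $h^{k+2}$ in the average of $\Lambda(\theta_S,\theta)$.

A monomial of degree at most $k+1$ omits one of the $k+2$ variables in $B$. Its alternating sum over the points $\theta_S$ therefore vanishes, and (11) gives

$$\sum_{S\subset B}(-1)^{|B\setminus S|}\Lambda(\theta_S,\theta)=\sum_{S\subset B}(-1)^{|B\setminus S|}\chi_0(\theta_{B\setminus S}).$$

The term $S=\emptyset$ on the left is zero. The average of the right side over $\theta$ is the expansion, for $V=0$, of

$$\mathbb E\sum_{S\subset B}(-1)^{|B\setminus S|}w_{B\setminus S}(U)=\mathbb E\prod_{i\in B}(1-\cos U_i).\qquad\square$$

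The order conditions directly control only the term $S=B$ in (12). We now show that in high dimension they control all the terms.

**Theorem 3.2.** *Consider an integrator with $k\ge0$ derivatives that satisfies Assumption 2.1.*

*(a) There is a $d_0$ such that, for every $d\ge d_0$, the conditions (7) with $r=2k+2$ fail for some cluster potential on $\mathbb T^d$. For this potential there are a smooth $\phi$ and $c>0$ such that every invariant probability measure satisfies*
$$|e(\phi,h)|\ge c\,h^{2k+1}$$
*for all sufficiently small $h$.*

*(b) If the integrator is decoupling, the same holds for every $d\ge k+2$, with $r=k+2$ and $|e(\phi,h)|\ge c\,h^{k+1}$.*

*Proof.* The error bounds follow from Lemma 2.3, applied at the first condition that fails. It remains to prove that the conditions do fail.

(a) Suppose that (7) holds with $r=2k+2$ for all cluster potentials in infinitely many dimensions $d$. We let $d\to\infty$ along these dimensions. All constants below are independent of $d$, $\varepsilon$ and $h$.

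*Step 1: symmetrization.* Conjugate each step of the integrator by an independent, uniformly distributed permutation of the coordinates. The new integrator has $k$ derivatives. It satisfies Assumption 2.1, since a bounded family remains bounded when all its permutations are added. It also satisfies (7) for cluster potentials, because these conditions are linear in the $A_n$. We may thus assume that the integrator is equivariant in law under permutations.

*Step 2: $g$ stays away from zero.* Take $V=0$, and put $y_i=1-\cos U_i\ge0$ and $\bar y=d^{-1}\sum_iy_i$. Consistency gives $\mathbb E\bar y=h+\mathcal O(h^2)$, and (5) gives $\mathbb Ey_i^{k+2}\le Ch^{k+2}$.

Expand $\bar y^{k+2}$ as an average over $(k+2)$-tuples of indices. The $y_i$ are exchangeable, and the proportion of tuples with a repeated index is at most $(k+2)^2/d$. By the inequalities of Jensen and Hölder,

$$(\mathbb E\bar y)^{k+2}\le\mathbb E\bar y^{k+2}\le\mathbb E\prod_{i\in B}y_i+\frac Cd\,h^{k+2}.$$

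The expectation on the right is $\mathcal O(h^{k+2})$, so its expansion starts with $gh^{k+2}$. Dividing by $h^{k+2}$ and letting $h\to0$, we get

$$g\ge1-C/d. \tag{13}$$

*Step 3: $c_S(\varepsilon)$ tends to zero.* Fix a nonempty $S\subset B$. In Lemma 3.1 take $N=\lfloor d/(k+2)\rfloor$ clusters, all of size $|S|$. Put

$$m(\varepsilon)=\mu(w_S),\qquad Z_b=w_{S_b}(X_1)-m(\varepsilon),\qquad\bar Z=\frac1N\sum_{b=1}^NZ_b,\qquad Y=w_{B\setminus S}(U)-1.$$

The clusters are independent and identically distributed under $\mu$. The test functions $w_{S_b}-m$ and, for $b\ne b'$, $(w_{S_b}-m)(w_{S_{b'}}-m)$ therefore have $\mu$-mean zero. Their norms are bounded independently of $d$. From (8) and $|Z_b|\le2$ we obtain

$$|\mathbb EZ_1|\le Ch^{2k+3},\qquad\mathbb E\bar Z^2\le\frac4N+Ch^{2k+3}.$$

Exchanging $S_1$ with $S_b$ preserves $V$ and fixes $B\setminus S$. Thus $\mathbb E(Z_1Y)=\mathbb E(\bar ZY)$. Moreover $|Y|\le\frac12\sum_{i\in B}U_i^2$, so $\mathbb EY^2\le Ch^2$. Since $F_S=\mathbb EZ_1+\mathbb E(Z_1Y)$, the Cauchy–Schwarz inequality yields

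$$|F_S(\varepsilon,h)|\le C\big(N^{-1/2}+h^{k+5/2}\big),\qquad0<h\le1. \tag{14}$$

For fixed $x$, apply (6) to the function $y\mapsto(w_S(y)-m)\,w_{B\setminus S}(y-x)$, and then integrate in $x$ against $\mu$. This gives

$$|F_S(\varepsilon,h)-P_d(h)|\le Ch^{k+3},$$

where $P_d$ is a polynomial of degree at most $k+2$ with coefficients bounded in $d$. Its coefficient of $h^{k+2}$ is $c_S(\varepsilon)$. For fixed $\varepsilon$, (14) shows that every limit point of $P_d$ is $\mathcal O(h^{k+5/2})$ as $h\to0$, and is therefore zero. Hence $c_S(\varepsilon)\to0$ for every $|\varepsilon|\le\frac12$.

*Step 4: $c_S'(0)$ tends to zero.* Let $p$ bound the degrees of the polynomials $a_{k+2,\alpha}$. Every nonzero entry of $J^kf$ is $\varepsilon$ times a partial derivative of a single $w_{S_b}$. It follows that $c_S(\varepsilon)$ is a linear combination, with coefficients independent of $\varepsilon$, of functions

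$$\varepsilon^t\,m(\varepsilon)^j\int u_1\cdots u_q\,d\mu,\qquad t\le p,\quad j\le1,\quad q\le p+1,$$

where each $u_i$ is a partial derivative, possibly of order zero, of some $w_{S_b}$.

The integral factorizes over the clusters that occur, and there are at most $p+1$ of them. Each cluster has the law proportional to $e^{-\varepsilon w_S}$, and $w_S$ has only finitely many distinct partial derivatives. So only finitely many functions of $\varepsilon$ arise, and their list does not depend on $d$.

The functions $c_S$ thus lie in one finite-dimensional space of smooth functions on $[-\frac12,\frac12]$. In such a space pointwise convergence implies convergence in $C^1$. Therefore $c_S'(0)\to0$.

By (12) we conclude that $g\to0$, which contradicts (13).

(b) Suppose that (7) holds with $r=k+2$ for all cluster potentials in some dimension $d\ge k+2$. Take $N=1$ in Lemma 3.1. By decoupling, $w_S(X_1)$ and $w_{B\setminus S}(U)$ are independent when $X_0\sim\mu$. Then (8) gives $F_S=\mathcal O(h^{k+3})$, so $c_S\equiv0$ and $g=0$. On the other hand, for $V=0$ the $U_i$ are independent and $\mathbb E(1-\cos U_i)=h+\mathcal O(h^2)$, so $g=1$. $\square$

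**Remark 3.3.** Part (a) cannot be asserted in every dimension. For $d=1$ and small $h$, let $U=\pm\sqrt h\,T$, where $T$ is standard exponential and the independent sign has probabilities $(1\pm\sqrt hf(x))/2$. Then $\mathbb Ee^{\mathrm i\ell U}=(1+\mathrm ih\ell f(x))/(1+h\ell^2)$, and one integration by parts shows that $\mu$ is exactly invariant. This chain is a zig-zag process [2] observed at Poisson times.

### 3.2 Integrators that attain the barriers

In [1], integration by parts moves every correction into the drift, which raises the number of derivatives of $f$. We place the corrections in the higher cumulants of the increment instead.

Let $V^{(n)}$ be the tensor of $n$th derivatives of $V$. We want the cumulant generating function of $U$, conditionally on a random variable $T>0$, to be close to

$$K(\theta)=hT\,\theta\cdot\theta-\sum_{n=1}^{k+1}\frac{\gamma_nh^n}{n!}\,V^{(n)}(x)(\theta,\dots,\theta). \tag{15}$$

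We use two choices of the parameters.

- **(D)** $k\ge0$, $T=1$, all $\gamma_n=1$, and $r=k+1$.
- **(R)** $k\ge1$, $T$ exponential with mean one, $\gamma_n=T^n$ for $n\le k$, $\gamma_{k+1}=(k+1)T^k$, and $r=2k+1$.

For $k=0$ the two barriers coincide, so (D) covers that case.

Choice (D) truncates $h\,\theta\cdot\theta+V(x)-V(x+h\theta)$. If $\rho$ is a convolution with $\mathcal N(0,hI)$, Tweedie's formula identifies this expression as the cumulant generating function of a step that removes the Gaussian noise and then adds a fresh copy. Choice (R) alters the last coefficient so that the truncation error has mean zero to all orders.

In general (15) is not the cumulant generating function of a probability law, so we match it to finite order by a polynomial in a Gaussian vector. The following terms describe the polynomials we need.

A *connected contraction of weight $l\ge1$* is a tensor with at least one free index, obtained from $V^{(n_1)}\otimes\dots\otimes V^{(n_t)}$ by contracting pairs of indices. We require $1\le n_i\le k+1$ and $\sum n_i=l$. We also require that the graph whose vertices are the factors and whose edges are the contracted pairs be connected; loops are allowed. The rank of such a tensor is at most $l$ and has the parity of $l$. The identity matrix counts as the connected contraction of weight zero.

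A *connected polynomial of weight $l$* is a finite linear combination of maps $\xi\mapsto P(\cdot,\xi,\dots,\xi)\in\mathbb R^d$, where $P$ is a connected contraction of weight $l$. The coefficients do not depend on $d$, $h$, $x$ or $V$.

**Lemma 3.4.** *Let $U=\sum_{l=0}^Lh^{(l+1)/2}q_l(\xi)$, where $\xi\sim\mathcal N(0,I)$ and $q_l$ is a connected polynomial of weight $l$. The coefficients may be random, provided that they are independent of $\xi$ and have finite moments of all orders. If the scheme is consistent, then Assumption 2.1 holds, and*

$$\|A_n\phi\|_s\le C\|\phi\|_{s+2n+2} \tag{16}$$

*uniformly over each bounded family. If the coefficients are deterministic, the scheme is decoupling.*

*Proof.* Fix one index of $V^{(n)}$ and sum the norms $\|\cdot\|_s$ of the entries over the other indices. By (4), the result is at most $M_{s+n-1}(V)$. For a connected contraction $P$ we claim that

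$$\max_i\sum_{i_1,\dots,i_q}\|P_{ii_1\dots i_q}\|_s\le\prod_{j=1}^tM_{s+n_j-1}(V). \tag{17}$$

Bound the left side by a sum of products of norms of entries of the factors. Choose a spanning tree rooted at the factor that carries the index $i$. For each edge outside the tree, let its two indices vary independently; this can only increase the sum. Summing out the factors from the leaves to the root proves (17).

Thus $U_i$ is a polynomial of bounded degree in $\sqrt h$, $\xi$ and the random coefficients. Its coefficients are functions of $x$ whose norms $\|\cdot\|_s$ have a bounded sum. By (4), the same holds for $U^\alpha$ at fixed $|\alpha|$.

The parity of the ranks shows that $U$ is unchanged under $(\sqrt h,\xi)\mapsto(-\sqrt h,-\xi)$. So $\mathbb EU^\alpha$ is a polynomial in $h$, and it contains only powers $h^n$ with $2n\ge|\alpha|$. Its coefficients $a_{n,\alpha}$ have degree at most $2n$ in $J^kf$ and satisfy $\|a_{n,\alpha}(J^kf)\|_s\le C$. This proves Assumption 2.1 and, with (4), the bound (16).

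If $V(x)=u(x_S)+v(x_{S^c})$, an entry of a connected contraction vanishes unless all its indices lie in $S$ or all lie in $S^c$. It then depends only on the corresponding variables. With deterministic coefficients, $U_S$ is therefore a function of $(x_S,\xi_S)$, and likewise for $S^c$. $\square$

**Lemma 3.5.** *Let $\lambda_1,\dots,\lambda_{k+1}$ be real parameters. There are connected polynomials $p_l$ of weight $l$, with coefficients polynomial in the $\lambda_n$, such that for every $L$ the vector $Z_L=\xi+\sum_{l=1}^L\delta^lp_l(\xi)$ satisfies*

$$\log\mathbb Ee^{\theta\cdot Z_L}\equiv\frac{\theta\cdot\theta}2+\sum_{n=1}^{k+1}\frac{\delta^n\lambda_n}{n!}V^{(n)}(\theta,\dots,\theta)\pmod{\delta^{L+1}} \tag{18}$$

*as formal power series in $\theta$ and $\delta$. Moreover $p_1=\lambda_1\nabla V$, and for $l\ge2$ the polynomial $p_l$ is centred and involves only $V^{(2)},\dots,V^{(k+1)}$.*

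*Proof.* We use the diagram formula [16]: a joint cumulant of monomials in a centred Gaussian vector is the sum of the products of covariances over those pairings of the factors that connect all the monomials. Consequently, a joint cumulant tensor of connected polynomials is a linear combination of connected contractions, and the weights add.

The case $L=0$ is clear. Suppose that $Z_{l-1}$ has been constructed. The coefficient of $\delta^l$ in the right side of (18) minus $\log\mathbb Ee^{\theta\cdot Z_{l-1}}$ has the form

$$\sum_{n=1}^l\frac1{n!}E_n(\theta,\dots,\theta),$$

where each $E_n$ is a symmetric linear combination of connected contractions of weight $l$ and rank $n$. Let $H_q$ be the Hermite tensor of rank $q$, which satisfies $\mathbb EH_q(\xi+\theta)=\theta^{\otimes q}$, and define

$$p_l(\xi)=\sum_{n=1}^l\frac1{n!}E_n\big(\cdot,H_{n-1}(\xi)\big). \tag{19}$$

Expanding $H_{n-1}$ in monomials only adds contractions, so $p_l$ is connected. Modulo $\delta^{l+1}$, adding $\delta^lp_l$ changes the left side of (18) by

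$$\delta^l\,\frac{\mathbb E[\theta\cdot p_l(\xi)\,e^{\theta\cdot\xi}]}{\mathbb Ee^{\theta\cdot\xi}}=\delta^l\,\mathbb E[\theta\cdot p_l(\xi+\theta)]=\delta^l\sum_{n=1}^l\frac1{n!}E_n(\theta,\dots,\theta).$$

This proves (18) for $L=l$.

The first step gives the constant $p_1=\lambda_1\nabla V$. Inductively $\mathbb EZ_{l-1}=\delta p_1$ for $l\ge2$, so $E_1=0$ and $p_l$ is centred. Cumulants of order at least two do not depend on the constant $p_1$, which gives the last assertion. $\square$

We now define the integrator by

$$U=\sqrt{2hT}\,Z_{2r-1},\qquad\delta=\sqrt h,\qquad\lambda_n=-\gamma_n(2T)^{-n/2}, \tag{20}$$

with independent $T$ and $\xi$ drawn afresh at each step. In both (D) and (R), each $\lambda_n$ is a multiple of a nonnegative power of $\sqrt T$. This is where (R) needs $k\ge1$.

The next identity verifies all the order conditions at once.

**Lemma 3.6.** *In cases (D) and (R), for every $\theta\in\mathrm i\mathbb Z^d$,*

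$$\int e^{\theta\cdot x}\,\mathbb E\big[e^{K(\theta)}\big]\,d\mu\equiv\int e^{\theta\cdot x}\,d\mu\pmod{h^{r+1}}$$

*as formal power series in $h$, the expectation being taken coefficientwise.*

*Proof.* Put $D=\theta\cdot\nabla$ and $Q(z)=1+\sum_{n=1}^{k+1}\gamma_nz^n/n!$. Then

$$e^{-V}e^{K(\theta)}=e^{hT\theta\cdot\theta}\exp\big(-Q(hD)V\big).$$

Integration by parts gives $\int e^{\theta\cdot x}Du\,dx=-\theta\cdot\theta\int e^{\theta\cdot x}u\,dx$. Under the integral we may therefore replace the factor $e^{hT\theta\cdot\theta}$ by the operator $e^{-hTD}$.

Since $D$ is a derivation, $e^{-tD}e^{u}=\exp(e^{-tD}u)$ as formal series: both sides solve $\partial_ty=-Dy$ with $y(0)=e^u$. Hence

$$\int e^{\theta\cdot x}e^{K(\theta)}\,d\mu=\int e^{\theta\cdot x}e^{R}\,d\mu,\qquad R=\big(1-e^{-ThD}Q(hD)\big)V. \tag{21}$$

In case (D), $1-e^{-z}Q(z)=\mathcal O(z^{k+2})$, so $e^R=1+\mathcal O(h^{k+2})$.

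In case (R), $Q(z)=e^{Tz}+\mathcal O(z^{k+1})$, so $R=\mathcal O(h^{k+1})$. From $\mathbb E(T^ne^{-Tz})=n!\,(1+z)^{-n-1}$ we obtain

$$\mathbb E\big[e^{-Tz}Q(z)\big]=\sum_{n=0}^k\frac{z^n}{(1+z)^{n+1}}+\frac{z^{k+1}}{(1+z)^{k+1}}=1.$$

Thus $\mathbb ER=0$ to all orders, and $\mathbb Ee^R=1+\mathcal O(h^{2k+2})$. $\square$

**Theorem 3.7.** *The integrator (20) has $k$ derivatives and satisfies Assumption 2.1. It is decoupling in case (D). For every $d$ and every smooth $V$ on $\mathbb T^d$, it is ergodic for small $h$ and $e(\phi,h)=\mathcal O(h^r)$ for all smooth $\phi$. Here $r=k+1$ in case (D) and $r=2k+1$ in case (R).*

*Furthermore, for every bounded family with $\sup M_0(V)<1$, there are $s$, $C$ and $h_0>0$ such that*

$$|e(\phi,h)|\le Ch^r\|\phi\|_s\qquad(0<h\le h_0) \tag{22}$$

*for all potentials of the family, whatever their dimension.*

*Proof.* Exponentiate (18) with $L=2r-1$ and replace $\theta$ by $\sqrt{2T}\,\delta\,\theta$. The two sides agree at $\theta=0$, so this substitution gains one power of $\delta$. Taking the expectation in $T$, we get

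$$\sum_\alpha\mathbb EU^\alpha\,\frac{\theta^\alpha}{\alpha!}\equiv\mathbb Ee^{K(\theta)}\pmod{\delta^{2r+1}}.$$

The coefficient of $h$ on the right is $\theta\cdot\theta+f\cdot\theta$. The scheme is therefore consistent, and Lemma 3.4 applies.

For $n<r$, the function $e^{-\theta\cdot x}A_ne^{\theta\cdot x}$ is the coefficient of $h^{n+1}$ in $\mathbb Ee^{K(\theta)}$. Lemma 3.6 gives (7) for all Fourier modes, and hence for all smooth functions.

To prove ergodicity, restrict to the event $1\le T\le2$ and write $Z=Z_{2r-1}$. By (17), there is an $h_0$, uniform over a bounded family, with the following property. For $h\le h_0$ we have $|Z(0)|_\infty\le\frac14$, and $\xi\mapsto Z(\xi)-\xi$ is $\frac12$-Lipschitz on $[-1,1]^d$ in the maximum norm.

By the contraction principle, $Z$ maps this cube injectively onto a set containing $[-\frac14,\frac14]^d$. Its Jacobian there is at most $(3/2)^d$. So the law of $U$ dominates a positive multiple of Lebesgue measure on a neighbourhood of zero, uniformly in $x$. Some power of the transition kernel then dominates a positive multiple of Lebesgue measure on $\mathbb T^d$. Doeblin's theorem gives a unique invariant measure and almost sure convergence of time averages from every initial point.

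The order now follows from Lemma 2.3. For (22), start from $|e(\phi,h)|\le2\|\phi\|_0$ and apply (9) $r$ times. By Lemma 2.4 and (16), each application gains a power of $h$ and raises $s$ by a bounded amount, with constants uniform over the family. $\square$

Cluster potentials satisfy $M_0\le\frac12$. The lower bounds of Theorem 3.2 thus concern potentials covered by (22).

## 4 Extension to $\mathbb R^d$

By Lemma 3.5, the undifferentiated force enters (20) only through the term $hTf(x)$. The increment therefore grows at most linearly whenever the derivatives of $f$ are bounded. This can fail for modified drifts, which contain terms such as $f''(f,f)$.

Let $\mathcal C_P^\infty$ be the space of smooth functions on $\mathbb R^d$ that, together with all their derivatives, have polynomial growth.

**Theorem 4.1.** *Let $f=-\nabla V$ be smooth on $\mathbb R^d$, with bounded derivatives of all positive orders. Suppose that $x\cdot f(x)\le C-\beta|x|^2$ for some $\beta>0$. In cases (D) and (R), the integrator (20) has an invariant probability measure for small $h$. For each $\phi\in\mathcal C_P^\infty$ there are $C_\phi$ and $h_\phi>0$ such that every invariant probability measure satisfies $|e(\phi,h)|\le C_\phi h^r$ for $h\le h_\phi$.*

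*Proof.* Lemma 3.5 gives $\mathbb EU=hf(x)$ and $\mathbb E|U|^{2q}\le C(h^{2q}|x|^{2q}+h^q)$. Combine these with

$$|x+U|^{2q}\le|x|^{2q}+2q|x|^{2q-2}x\cdot U+C\big(|x|^{2q-2}|U|^2+|U|^{2q}\big).$$

For $h$ below a threshold depending on $q$, we obtain

$$\mathbb E|x+U|^{2q}\le(1-q\beta h)|x|^{2q}+Ch.$$

The chain is Feller, so the case $q=1$ gives an invariant probability measure. Iterating the inequality and applying dominated convergence to bounded truncations of $|x|^{2q}$ shows that $\mu^h(|x|^{2q})\le C/(q\beta)$ for every invariant probability measure.

The function $\rho^{-1}A_n^*\rho$ is a polynomial in finitely many derivatives of $V$. For $n<r$ it vanishes for all periodic potentials, by the proof of Theorem 3.7. Periodic potentials realize every finite Taylor expansion at a point, so it vanishes identically. Since $\rho$ has Gaussian decay, integration by parts gives (7) on $\mathcal C_P^\infty$.

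The operators $A_n$ preserve $\mathcal C_P^\infty$, and Taylor's formula gives (6) with a remainder bounded by $h^{m+1}$ times a polynomial in $|x|$. Under our hypotheses, the Poisson equation with a $\mu$-centred right side of polynomial growth has a solution of polynomial growth [18]. Interior elliptic estimates on balls of radius $(1+|x|)^{-1}$ place this solution in $\mathcal C_P^\infty$ when the right side is in that space. The proof of Lemma 2.3 now applies, and it uses only finitely many moments of $\mu^h$. $\square$

## 5 Examples and comparison with modified equations

### 5.1 Integrators that use only the Hessian

For $k=0$, choice (D) is the Euler–Maruyama method. For $k=1$, the recursion (19) expands the square root of the covariance matrix $I+\delta^2\lambda_2V^{(2)}$:

$$p_2=\tfrac12\lambda_2V^{(2)}\xi,\qquad p_3=0,\qquad p_4=-\tfrac18\big(\lambda_2V^{(2)}\big)^2\xi,\qquad p_5=0.$$

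Choice (D) has $\lambda_2=-\frac12$ and gives the second order scheme $U=hf+\sqrt{2h}\,(I+\frac h4f')\xi$. Choice (R) has $\lambda_2=-1$ and gives (3), which therefore has order three.

The linear case $f(x)=-x$ on $\mathbb R$ provides a direct check. Since $\mathbb E(1-\tau_n)^2=1-2h+2h^2$, the stationary second moment of (3) is

$$\mu^h(x^2)=\frac{(1-h/2-h^2/8)^2}{1-h}=1+\frac{h^3}8+\mathcal O(h^4).$$

The weak order is only one, because $\mathbb E(X_1\mid X_0=x)=(1-h)x$.

**Remark 5.1.** In (3), replace each of the two products $f'(x)v$ by $(f(x+\eta v)-f(x))/\eta$, with $\eta=h^{5/2}$. On the torus this changes the increment by $\mathcal O(h^4)$ in $L^1$. Then (9) still holds with $r=3$, and we obtain order three with three force evaluations. In [1, Section 6], the search for a three-stage Runge–Kutta version of the third order scheme is reported as unsuccessful. The present variant has random, $h$-dependent coefficients, so it does not settle that question for constant tableaux.

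### 5.2 The number of derivatives in modified equations

The following proposition, proved in the Appendix, gives the lower bound in the first row of the table. It also shows that modifying the diffusion saves at most one derivative.

**Proposition 5.2.** *In dimension one, let $U=hF_h+\sqrt{2h}\,G_h\xi$, where $F_h=f+hf_1+\cdots$ and $G_h=1+hg_1+\cdots$ are polynomials in $h$ and $J^kf$. If (7) holds for all potentials, then $k\ge2r-3$. If in addition $G_h=1$, then $k\ge2r-2$.*

Conversely, the corrections $f_n$ of [1] can be chosen as exotic B-series [4], which are combinations of connected contractions of weight $2n+1$. They involve at most $2n$ derivatives of $f$, and Lemma 3.4 applies to them. So the value $2r-2$ is attained.

For $r=3$, the proposition forces the modified drift to contain the fourth derivative of $f$. The formula for $f_2$ in [1, Proposition 5.3], in the version dated March 27, 2014, contains only two derivatives and must therefore be incomplete. The general construction of [1] is unaffected.

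## 6 Conclusion

Among integrators that read the force and $k$ of its derivatives at the current point and satisfy Assumption 2.1, the highest order for the invariant measure attainable in all dimensions is $2k+1$. It is $k+1$ for decoupling integrators, and a single exponential variable shared by all coordinates bridges the gap.

These results count derivatives, not arithmetic operations: for $k\ge2$, the contractions in (19) may be expensive for dense interactions. The barriers do not cover methods with several evaluation points, memory or postprocessing.

## 7 Appendix

*Proof of Lemma 2.4.* The solution $\psi$ is smooth, so the sums

$$N_s=\sum_\ell|\ell|_1(1+|\ell|_1)^s|\hat\psi(\ell)|$$

are finite. They satisfy $\|\psi\|_s\le N_s$. Integer vectors satisfy $|\ell|_1\le\ell\cdot\ell$, so for $\ell\ne0$ the Poisson equation gives

$$|\ell|_1|\hat\psi(\ell)|\le|\hat\phi(\ell)|+\sum_i\sum_{m\in\mathbb Z^d}|\hat f_i(\ell-m)|\,|m_i|\,|\hat\psi(m)|,$$

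where $f_i$ now denotes the $i$th component of $f$. Multiply by $(1+|\ell|_1)^s$, use $1+|\ell|_1\le(1+|m|_1)+|\ell-m|_1$, and sum over $\ell$. We find

$$N_s\le\|\phi\|_s+M_0(V)N_s+\sum_{t=1}^s\binom stM_t(V)N_{s-t}.$$

Since $\sup M_0(V)<1$, induction on $s$ completes the proof. $\square$

*Proof of Proposition 5.2.* Take $V=\varepsilon\cos\ell x$ and $\theta=\ell$ in (10). The conditions (7) give $\Lambda(\ell,\ell)=\mathcal O(h^{r+1})$ for every nonzero integer $\ell$.

Here $\chi(J,\theta)=\exp(\mathrm ih\theta F_h-h\theta^2G_h^2)$. Thus $\chi_\beta/\chi_0$ is a polynomial in $\theta$ of degree at most two, and of degree at most one if $G_h=1$. Divide (11) by $\chi_0(\ell)$. The coefficient of $h^r$ in $1/\chi_0(\ell)$ must then be a polynomial in $\ell$ of degree at most $k+3$, or at most $k+2$ if $G_h=1$. But this coefficient has leading term $\ell^{2r}/r!$. Hence $2r\le k+3$, respectively $2r\le k+2$. $\square$
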